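# How Many Training Records Must a Learner Expose? Exact Limits on Membership Inference in PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many training records an accurate binary classifier must expose to a membership inference attack (MIA). When members are a minority, we count the correct answers that the best attack gains over always reporting "non-member". For every class of VC dimension $d$, the unavoidable gain is an integer between $0$ and $d$ that does not depend on the training proportion. The value $d$ is attained, and the value $0$ occurs exactly for classes of finite Littlestone dimension. We compute the value for halfspaces, boxes, polytopes and threshold networks, using a label-only attack that succeeds against every learner. For tracing at small false-positive rates, our results replace the known bound $O(d\log^2 n)$ by the sharp value $d$.

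---

A model that is more accurate on its training records than on other records reveals something about which records were used. Bentley, Gibney, Hoppenworth and Jha (2020) turn this into an optimal rule: sort the records into categories by the model's behavior, and report the membership status that is typical of each category. Their analysis also shows when the rule is useless. If members are a minority and the generalization gaps are small, then the typical record of every category is a non-member, and the attacker may as well ignore the model.

This suggests a question about learners that they do not consider. Can a learner ensure that *no* choice of categories helps? If it cannot, how many records must it give up? We answer both questions for binary classification. Our two attacks use the same idea: each builds a tiny category whose typical record is a member.

### Related Work

Yeom et al. (2018) relate membership inference to overfitting. Dwork et al. (2015) and Attias et al. (2024) show that tracing is unavoidable in high-dimensional estimation and convex optimization. Levi and Dagan (2026) convert tracers with false-positive rate about $n^{-2}$ into reconstruction attacks.

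The closest work is that of Voitovych et al. (2025), who ask for the exact tradeoff between risk and the number of traceable records. For binary classes of VC dimension $d$ they obtain the upper bound $O(d\log^2 n)$, and $O(1)$ for thresholds. We know of no matching lower bound, and of no determination of the number for individual classes.

A class is learnable with approximate differential privacy exactly when its Littlestone dimension is finite (Alon et al. 2019; Bun, Livni and Moran 2020). That theorem does not count the records that suffer when the dimension is infinite. Bun et al. (2015) construct fingerprinting codes for the interior point problem, and Livni and Moran (2020) prove information lower bounds for thresholds.

If the unprotected records are chosen in advance, even thresholds need $\Omega(1/\alpha)$ of them at error $\alpha$ (Alon, Bassily and Moran 2019). Hopkins, Impagliazzo and Ye (2025) prove a similar bound for replicability with shared samples. Sample compression lets the learner choose its records, but the known general schemes have roughly quadratic size (Cai et al. 2026), and stable schemes can require $\Omega(d^2)$ records (Hanneke and Shaeiri 2026).

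### Results

We define the *exposure number* $\mathrm{ex}(H)$ of a class $H$ below and prove the following.

- If $H$ contains $k$ independent thresholds, a label-only attack identifies nearly $k$ members against every accurate learner, at any positive false-positive rate (Theorem 1).
- Empirical risk minimization on a subsample, with fixed tie-breaking, exposes at most $d+o(1)$ members (Theorem 2). **The worst case over classes of VC dimension $d$ is therefore exactly $d$.**
- For every class, $\mathrm{ex}(H)$ equals the number of records that two runs of a learner must share in order to agree with probability bounded away from zero. In particular, it is an integer or infinite (Theorem 3).
- Every class of VC dimension $d$ has a proper learner that is differentially private for all but $d$ records of its own choosing (Theorem 4).

## Background

### Attack Setting

Let $X$ be countable and let $H\subseteq\{0,1\}^X$ be nonempty. A *record* is a pair $z=(x,y)\in X\times\{0,1\}$. A list or distribution of records is *realizable* if one concept of $H$ gives all its labels. Distributions of records have finite support.

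A learner $A$ is a randomized map from $n$-tuples of records to models $M\in\{0,1\}^X$. It is *proper* if its models lie in $H$. It is *$\alpha$-accurate* if $\mathbb E\,\mathrm{err}_\mu(A(T))\le\alpha$ for $T\sim\mu^n$ and every realizable $\mu$.

Fix a training proportion $q\in(0,1/2)$ and a realizable data set $D=(z_1,\dots,z_N)$, where $N=\lceil n/q\rceil$ and repeats are allowed. A uniformly random injection $\pi:[n]\to[N]$ selects the training tuple $T=D_\pi=(z_{\pi(1)},\dots,z_{\pi(n)})$. The image $I$ of $\pi$ is the set of members. The attacker knows $A$ and $D$, receives $M=A(T)$, and reports a set $F\subseteq[N]$ of members.

### Assessment and Tracing Attacks

Reporting $F=\emptyset$ gives $N-n$ correct answers. The *surplus* of an attack is its expected number of additional correct answers,
$$\mathbb E\big[\,|F\cap I|-|F\setminus I|\,\big].$$
Let $S_q(A)$ be the supremum of the surplus over data sets and attacks. Deterministic attacks suffice. Define
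$$\mathrm{ex}_q(H)=\sup_{\alpha>0}\ \inf\{S_q(A): A\text{ is }\alpha\text{-accurate, with any sample size}\},$$
where $\inf\emptyset=\infty$. The principle of Bentley et al. takes the following form.

**Lemma 1.** *Sort the indices into finitely many categories using $D$ and $M$. Suppose category $i$ contains $a_i$ members and $b_i$ non-members in expectation. The best attack that uses only the category has surplus $\sum_i\max\{a_i-b_i,0\}$.*

*Proof.* Reporting category $i$ contributes $a_i-b_i$, and omitting it contributes $0$. ∎

We also use the tracing model of Voitovych et al. A *tracer* consists of a distribution $\mu$ and a rule that marks records given $M$. Let $M=A(T)$ with $T\sim\mu^n$. The *recall* is the expected number of marked entries of $T$. The *false-positive rate* is the probability of marking a fresh record from $\mu$.

Suppose a tracer has realizable $\mu$ and false-positive rate at most $\xi$. If $D\sim\mu^N$, then $D_\pi\sim\mu^n$ and the non-members are fresh records. Applying Lemma 1 to the categories "marked" and "unmarked", and averaging over $D$, gives
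$$S_q(A)\ \ge\ \text{recall}-N\xi. \tag{1}$$

## Local Gap Attack (LGA)

We use the following notation.

- $\Pi(N)$ is the largest number of labelings that $H$ induces on $N$ inputs. If $H$ has VC dimension $d\ge1$ and $N\ge d$, Sauer's lemma gives $\Pi(N)\le(eN/d)^d$.
- $H$ *contains $k$ independent thresholds* if for every $L$ there are inputs $x_{j,t}$, with $j\in[k]$ and $t\in[L]$, that have the following property. For every $c\in\{0,\dots,L\}^k$, some $h\in H$ satisfies $h(x_{j,t})=\mathbf 1[t\le c_j]$ for all $j,t$.
- $\tau(H)$ is the supremum of these $k$. It is the single-class version of op-dimension (Guingona and Hill 2015).

The attack arranges the records along a line. It compares the model's accuracy just to the left of a candidate with its accuracy just to the right.

> **Algorithm 1: Local Gap Attack**
>
> **Input:** model $M$, position $t$, window length $w$, threshold $\theta$.
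>
> 1. Set $B_t^-=\{t-w,\dots,t-1\}$ and $B_t^+=\{t+1,\dots,t+w\}$.
> 2. Leave $t$ unmarked unless all positions in $[t-w,t+w]$ exist and have the same true label.
> 3. Query $M$ on both windows. Mark $t$ if the two accuracies differ by at least $\theta$.

We choose the line so that local gaps are unlikely to appear away from members. The use of Ramsey's theorem to make a learner homogeneous comes from Alon et al. (2019).

**Lemma 2.** *Suppose $\tau(H)\ge k\ge1$. Fix a learner $A$, a window length $w$ and an even integer $\ell$. There is a realizable list of $k\ell$ distinct records, in $k$ consecutive segments of length $\ell$, with these properties.*

1. *Each segment is labeled $1$ on its lower half and $0$ on its upper half.*
2. *Train $A$ on any $n$ distinct positions. Let $B,B'$ be disjoint windows of $w$ consecutive positions in one segment, with no training position in or between them. Writing $M(B)$ for the mean prediction on $B$,*
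$$\mathbb E\,(M(B)-M(B'))^2\le 3/w.$$

*Proof.* Take inputs $x_{j,t}$ as above with $L$ large. Color each $(n+2)$-subset of $[L]$ by the list of numbers
$$\big\lfloor w\cdot P\big(M(x_{j,s})\ne M(x_{j,s'})\big)\big\rfloor,\qquad M=A\big((x_{j_i,t_i},y_i)_{i\le n}\big).$$
The list runs over all orderings $(t_1,\dots,t_n,s,s')$ of the subset, indexed by permutations of the ranks, over all $j,j_1,\dots,j_n\in[k]$, and over all labels $y_i$. The number of colors does not depend on $L$. By Ramsey's theorem, some $k\ell$ indices form a monochromatic set.

Split these indices into $k$ consecutive segments. Give an index $t$ in segment $j$ the input $x_{j,t}$ and the label required by property 1. Independence of the thresholds makes this list realizable.

For property 2, all pairs $s<s'$ in $B\cup B'$ have the same order relative to the training positions. Put $Y_s=M(x_{j,s})$. Then there is $\beta\in[0,1]$ such that $\mathbb E(Y_s-Y_{s'})^2\in[\beta,\beta+1/w]$ for all these pairs.

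Let $a_s=1/w$ on $B$ and $a_s=-1/w$ on $B'$. Since $\sum_s a_s=0$,
$$\Big(\sum_s a_sY_s\Big)^2=-\frac12\sum_{s\ne s'}a_sa_{s'}(Y_s-Y_{s'})^2 .$$
Here $\sum_{s\ne s'}a_sa_{s'}=-2/w$ and $\sum_{s,s'}|a_sa_{s'}|=4$. The expectation is therefore at most $\beta/w+2/w\le 3/w$. ∎

**Theorem 1.** *Suppose $\tau(H)\ge k\ge1$ and $A$ is $\alpha$-accurate. For every $\xi>0$ there is a realizable distribution on which the LGA has false-positive rate at most $\xi$ and recall at least $(1-4\alpha)k-\xi$. Consequently $S_q(A)\ge(1-4\alpha)k$, and $\mathrm{ex}_q(H)\ge\tau(H)$.*

*Proof.* Set $\theta=1/(4n+2)$ and $\eta=3/(w\theta^2)$. Choose $w$ so that $k(n+2)\eta\le\xi$. Let $\ell$ be a large multiple of $2w$, and let $\mu$ be uniform on the list from Lemma 2. By Markov's inequality, two windows as in that lemma have means differing by at least $\theta$ with probability at most $\eta$.

Let $t_1,\dots,t_n$ be the training positions and $t_0$ a fresh position. Tile every half-segment by windows of length $w$. For each $j$, independently choose a uniform tile $U_j$ in the lower half of segment $j$ and a uniform tile $V_j$ in its upper half.

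Let $G$ be the event that each interval $[t_i-w,t_i+w]$, for $0\le i\le n$, lies within a half-segment, and that these intervals and the $2k$ chosen tiles are pairwise disjoint. For large $\ell$ we have $P(G)\ge1-\eta$.

**False positives.** On $G$, Lemma 2 applies to $B_{t_0}^-$ and $B_{t_0}^+$. Their true labels agree, so their accuracies differ by exactly $|M(B_{t_0}^-)-M(B_{t_0}^+)|$. The false-positive rate is at most $2\eta\le\xi$.

**Recall.** Let $\alpha_j$ be the expected error on segment $j$, so that $\sum_j\alpha_j\le k\alpha$. The nonnegative variable $1-M(U_j)+M(V_j)$ has mean $2\alpha_j$. Hence
$$M(U_j)-M(V_j)\ge 1/2 \tag{2}$$
except with probability at most $4\alpha_j$.

On $G$, list $U_j$, then the windows $B_t^-,B_t^+$ for the training positions $t$ between $U_j$ and $V_j$ in increasing order, and finally $V_j$. This list has at most $2n+1$ steps. Under (2), some step changes the mean by at least $\theta$.

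At most $n+1$ steps cross no training position. Given the positions and tiles, each of these steps is that large with probability at most $\eta$. Any other large step marks a member. So segment $j$ contains a marked member with probability at least $1-4\alpha_j-(n+2)\eta$.

Summing over $j$ gives the recall bound. Letting $\xi\to0$ in (1) gives the remaining claims. ∎

### Metrics: Matching Upper Bounds on Exposure

Since $X$ is countable, some sequence $h_1,h_2,\dots$ in $H$ realizes every finite labeling that $H$ realizes. The *First-Fit Learner* (FFL) with parameter $m\le n$ outputs the first $h_i$ that minimizes the error on the first $m$ training records. It is proper, and it is $\alpha$-accurate for some $m=O((d/\alpha)\log(2/\alpha))$ (Blumer et al. 1989).

On a fixed data set of size $N$, the FFL has at most $\Pi(N)$ possible outputs. Indeed, two outputs that agree on the data set are minimizers for the same samples, so they coincide. This observation is due to Steinke and Zakynthinou (2020). The next lemma converts it into a bound on exposure.

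**Lemma 3.** *Let $J$ be a uniform $m$-subset of $[N]$, where $N>2m$, and put $\lambda=\ln(N/2m)$. Let $F$ be a random set, depending arbitrarily on $J$, that takes at most $\Pi$ values. Then*
$$\lambda\,\mathbb E|F\cap J|\le\ln\Pi+(\ln2)\,\mathbb E|F\setminus J|.$$

*Proof.* For a fixed set $F$, let
$$Z_F=e^{\lambda|F\cap J|}\,2^{-|F\setminus J|}\le\prod_{a\in F}\Big(\tfrac12+e^\lambda\mathbf 1[a\in J]\Big).$$
Expand the product and use $P(B\subseteq J)\le(m/N)^{|B|}$. This gives $\mathbb EZ_F\le(1/2+e^\lambda m/N)^{|F|}=1$. For random $F$, summing over its possible values gives $\mathbb EZ_F\le\Pi$. Now apply Jensen's inequality to $\ln Z_F$. ∎

**Theorem 2.** *Let $H$ have VC dimension $1\le d<\infty$.*

1. *If $(1-2q)\ln(N/2m)\ge\ln2$, then*
$$S_q(\mathrm{FFL})\le\frac{\ln\Pi(N)}{\ln(N/2m)}.$$
2. *For every distribution, realizable or not, every tracer against the FFL with false-positive rate at most $\xi$, where $0<\xi<\min\{1,d/4m\}$, has recall at most*
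$$d\cdot\frac{\ln(2e/\xi)}{\ln\big(d/(4m\xi)\big)}+(n-m)\xi .$$

*Proof.* For part 1, let $J=\pi([m])$. Given $\pi(1),\dots,\pi(m)$, the set $F$ is determined, and each index outside $J$ is a member with probability $(n-m)/(N-m)\le q$. The surplus is thus at most
$$\mathbb E|F\cap J|-(1-2q)\,\mathbb E|F\setminus J|.$$
The set $F$ takes at most $\Pi(N)$ values, so Lemma 3 gives the bound.

For part 2, the unused records contribute at most $(n-m)\xi$. Draw an auxiliary data set of $N'=\lfloor d/\xi\rfloor$ independent records, and note that $N'\ge d$ and $N'\ge d/(2\xi)>2m$. Train on a uniform $m$-subset $J$, and let $F$ be the marked set. The recall on the used records is $\mathbb E|F\cap J|$, while $\mathbb E|F\setminus J|\le N'\xi\le d$. Apply Lemma 3 to each auxiliary data set and average, using $\ln\Pi(N')\le d\ln(e/\xi)$. ∎

For $m\ge d$, the bound in part 1 is at most $(1+\gamma)d$ once $N\ge2m(2em/d)^{1/\gamma}$. So for fixed $q$ and $\gamma$, a sample size linear in $d$ and polynomial in $1/\alpha$ suffices.

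### Comparison to Earlier Tracing Bounds

Table 1 takes $m=n$ in Theorem 2, so the learner is an empirical risk minimizer on the whole sample. Its last row applies to every class with $\tau(H)=d$. Such classes exist for every $d$ by Theorem 5.

| Source | False-positive rate | Recall |
|---|---|---|
| Voitovych et al. (2025) | small | $O(d\log^2n)$ |
| Theorem 2 | $n^{-c}$, fixed $c>1$ | at most $\big(\frac{c}{c-1}+o(1)\big)d$ |
| Theorem 2 | tending to $0$, any fixed $n$ | at most $d+o(1)$ |
| Theorem 1 | any $\xi>0$ | at least $(1-4\alpha)d-\xi$, for every $\alpha$-accurate learner |

*Table 1: Traceable records for classes of VC dimension $d$.*

## Expanding the Analysis Beyond Thresholds

The two bounds above need not meet. For singletons on an infinite domain they are $0$ and $1$. We now characterize the exposure number of every class.

Call $H$ *$j$-anchored* if for every $\alpha>0$ there are $m>j$, $c>0$ and a random map $g$ from $m$-tuples to models such that every realizable $\mu$ satisfies
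$$P\big(g(T)=g(T')\text{ and }\mathrm{err}_\mu(g(T))\le\alpha\big)\ge c. \tag{3}$$
Here $T,T'\sim\mu^m$ share their first $j$ records, the *anchors*, and are otherwise independent. The map $g$ is independent of both. The case $j=0$ is a form of the global stability of Bun, Livni and Moran (2020).

### Pinned Record Attack (PRA)

This attack forms the category of records that could have had a very large effect on the likelihood of the model. If the category contains few members, those members can serve as anchors.

**Lemma 4.** *If $\mathrm{ex}_q(H)<j+1$ for an integer $j\ge0$, then $H$ is $j$-anchored.*

*Proof.* Fix $\gamma\in(0,1/2)$ with $\mathrm{ex}_q(H)<j+1-2\gamma$. Given $\alpha$, take an $\frac{\alpha\gamma}{2(j+1)}$-accurate learner $A$ with $S_q(A)\le j+1-2\gamma$. We may assume its sample size satisfies $n>j$, since otherwise the anchors alone can train it.

There are countably many tuples $T$. So the laws of $A(T)$ have densities $p(T,M)$ with respect to a single probability measure $\nu$.

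Fix a realizable $\mu$, and let $\mathbb E_i$ denote averaging over the $i$th record under $\mu$. Put $\Lambda=N^{n+1}/\gamma$. Call position $i$ *pinned* in $(T,M)$ if
$$p(T,M)>\Lambda\,\mathbb E_i\,p(T,M).$$
The PRA marks $a\in[N]$ if, for some injection $\sigma:[n]\to[N]$ and some $i$ with $\sigma(i)=a$, position $i$ is pinned in $(D_\sigma,M)$.

Draw $D\sim\mu^N$. Given $\pi$, a non-member $z_a$ is independent of $M$ and the other records jointly. By Markov's inequality, each $\sigma$ marks it with probability at most $1/\Lambda$. Hence the marked category contains at most $N\cdot N^n/\Lambda=\gamma$ non-members in expectation.

The category also contains every member pinned in the true pair $(T,M)$. By Lemma 1, the expected number of pinned positions in that pair is at most $S_q(A)+\gamma\le j+1-\gamma$.

It follows that at most $j$ positions are pinned with probability at least $\gamma/(j+1)$. The error exceeds $\alpha$ with probability at most half of this. So for some $j$-set $B\subseteq[n]$, the event
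$$G=\{\mathrm{err}_\mu(M)\le\alpha\text{ and no position outside }B\text{ is pinned}\}$$
has probability at least $\rho=\gamma\big/\big(2(j+1)\binom nj\big)$.

Let $T,T'$ share the positions in $B$ and be otherwise independent. Claim 1 in Appendix A gives
$$\mathbb E\int_{\{\mathrm{err}_\mu\le\alpha\}}\min\{p(T,M),p(T',M)\}\,d\nu(M)\ge c_0,$$
where $c_0>0$ depends only on $n,\Lambda,\rho$. By Claim 2, there is a random map $g_0$, depending only on $A$, that gives $T$ and $T'$ the same model of error at most $\alpha$ with probability at least $c_0/2$.

Let $g$ permute its input by a uniformly random permutation and then apply $g_0$. The permutation sends the first $j$ positions onto $B$ with probability $1/\binom nj$. So (3) holds with $c=c_0/(2\binom nj)$, which does not depend on $\mu$. ∎

### Anchored Voting Learner (AVL)

Call a learner *$(\varepsilon,\delta)$-private except on $j$ records* if each run also determines a set $K$ of at most $j$ positions such that
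$$P(M\in O,\ i\notin K\mid T)\le e^\varepsilon P(M\in O\mid T')+\delta \tag{4}$$
for every measurable $O$ and all tuples $T,T'$ differing only at position $i$. For $j=0$ this is differential privacy.

The following learner combines the voting argument of Bun, Livni and Moran with random stopping, in the spirit of Liu and Talwar (2019). It uses $g,m,c$ from (3). Put $\kappa=1-e^{-\varepsilon}$, and for an integer $b$ define
$$W(0)=0,\qquad W(s)=\frac{\kappa}{b}\min\big\{1,\ e^{\varepsilon(s-cb/8)}\big\}\quad(s\ge1).$$

> **Algorithm 2: Anchored Voting Learner**
>
> Run up to $R$ rounds on fixed disjoint parts of the training tuple. In each round:
>
> 1. Draw a fresh copy of $g$. Take $j$ anchors and $b$ blocks. Each block has $m-j$ fitting records and $v$ validation records.
> 2. Each block applies $g$ to the anchors followed by its fitting records. It votes for the resulting model if that model has validation error at most $2\alpha$.
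> 3. Let $s(h)$ be the number of votes for $h$. Select $h$ with probability $W(s(h))$, and select nothing with the remaining probability.
> 4. If a model is selected, output it, let $K$ be this round's anchor positions, and stop.
>
> If no round selects a model, output a fixed concept of $H$ and set $K=\emptyset$.

**Lemma 5.** *Suppose $H$ is $j$-anchored, $\alpha\in(0,1)$ and $\varepsilon>0$. With suitable parameters, the AVL is $5\alpha$-accurate and $(\varepsilon,\delta)$-private except on $j$ records, with $n\delta$ arbitrarily small.*

*Proof.* Take $b\ge32/c$ and set
$$R=\Big\lceil\frac{4b}{c\kappa}\ln\frac1\alpha\Big\rceil,\qquad v=\Big\lceil\frac{\ln(Rb/\alpha)}{2\alpha^2}\Big\rceil,\qquad\delta=e^{\varepsilon(1-cb/8)}.$$
As $b\to\infty$ we have $n=O(b^2\log b)$, so $n\delta\to0$.

**Accuracy.** Given $g$ and the anchors, let $Q(h)$ be the probability that a block computes $h$. Let $Q^*$ be the maximum of $Q$ over models of error at most $\alpha$. The sum of $Q(h)^2$ over these models is at most $Q^*$, so (3) gives $\mathbb EQ^*\ge c$. Hence $Q^*\ge c/2$ with probability at least $c/2$.

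In that case, consider a model attaining $Q^*$. By Markov's inequality it passes validation with probability at least $1/2$, so each block independently votes for it with probability at least $c/4$. By Chebyshev's inequality it receives at least $cb/8$ votes with probability at least $1/2$.

Each round therefore selects a model with probability at least $c\kappa/(4b)$, and all rounds fail with probability at most $\alpha$. By Hoeffding's inequality, the probability that any vote goes to a model of error above $3\alpha$ is at most $Rb\,e^{-2v\alpha^2}\le\alpha$. The expected error is at most $5\alpha$.

**Privacy.** Imagine running all rounds, and condition on the results of those that do not contain position $i$. If an earlier round selects a model, (4) is immediate. Otherwise we compare the two kinds of outcome of the round containing $i$.

At most $b$ models receive votes, so on every input the round selects nothing with probability at least $1-\kappa=e^{-\varepsilon}$. This outcome is thus at most $e^\varepsilon$ times as likely under $T$ as under $T'$.

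Now suppose the round selects a model. If $i$ is an anchor, then $i\in K$, and the outcome does not contribute to the left side of (4). If $i$ is not an anchor, passing from $T$ to $T'$ takes at most one vote from at most one model. We have $W(s)\le e^\varepsilon W(s-1)$ for $s\ge2$, and $W(1)\le\delta$. Summing over the outcomes that give $M\in O$ proves (4). ∎

**Lemma 6.** *If $A$ is $(\varepsilon,\delta)$-private except on $j$ records and $e^\varepsilon\le(1-q)/q$, then $S_q(A)\le j+n\delta$.*

*Proof.* Condition on $\pi(i)=a$, and replace $\pi(i)$ by a uniform non-member. The result is a uniform injection avoiding $a$. By (4),
$$P(a\in F,\ i\notin K\mid\pi(i)=a)\le e^\varepsilon P(a\in F\mid a\notin I)+\delta.$$
Multiply by $1/N$ and sum over $i$ and $a$. This gives
$$\mathbb E|F\cap I|-j\le e^\varepsilon\frac{n}{N-n}\,\mathbb E|F\setminus I|+n\delta\le\mathbb E|F\setminus I|+n\delta. \qquad ∎$$

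**Theorem 3.** *For every $H$ and every $q\in(0,1/2)$, $\mathrm{ex}_q(H)$ is the least integer $j\ge0$ for which $H$ is $j$-anchored, and is infinite if there is none.*

*Proof.* If $H$ is $j$-anchored, Lemmas 5 and 6 give $\mathrm{ex}_q(H)\le j$. If $\mathrm{ex}_q(H)$ is finite, Lemma 4 shows that $H$ is $\lfloor \mathrm{ex}_q(H)\rfloor$-anchored. ∎

We now drop the subscript $q$.

**Theorem 4.** *Let $H$ have VC dimension $d<\infty$.*

1. *If $\Pi(N)=O(N^s)$ for a real $s\ge0$, then $\tau(H)\le \mathrm{ex}(H)\le\lfloor s\rfloor$. In particular, $\mathrm{ex}(H)\le d$.*
2. *$\mathrm{ex}(H)=0$ if and only if $H$ has finite Littlestone dimension.*
3. *For all $\alpha,\varepsilon>0$, there is a proper $\alpha$-accurate learner that is $(\varepsilon,\delta)$-private except on $d$ records, with $n\delta$ arbitrarily small.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. In part 1, the lower bound is Theorem 1. Fixing $m$ and letting $n\to\infty$ in Theorem 2 gives $\mathrm{ex}(H)\le s$, and Theorem 3 rounds this down.

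For part 2 we use two published results. First, a class of infinite Littlestone dimension contains arbitrarily long threshold patterns, a theorem of Shelah stated as Theorem 3 in Alon et al. (2019). Such a class has $\tau(H)\ge1$.

Second, Bun, Livni and Moran (2020) prove the following for finite Littlestone dimension. For every $\alpha>0$ there are a learner and $\eta>0$ such that, for every realizable $\mu$, some model of error at most $\alpha$ is output with probability at least $\eta$. By Jensen's inequality, two runs with common coins and independent samples both output this model with probability at least $\eta^2$. So $H$ is $0$-anchored.

For part 3, run the proof of Lemma 4 with $j=d$, $\gamma=1/4$, and an FFL of surplus at most $d+1/2$. By Claim 2, the resulting $g$ takes its values in $H$. The AVL of Lemma 5 is then proper. ∎

By Theorem 1 and Lemma 6, the number $d$ in part 3 cannot be lowered when $\tau(H)=d$.

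## Evaluation on Standard Classes

All inputs below have rational coordinates. A threshold network has a fixed, fully connected layered architecture of linear threshold units with one output, and only its first layer reads the input.

| Class | Exposure number |
|---|---|
| Any class of finite Littlestone dimension | $0$ |
| Functions on the line that start at $0$ and switch at most $d$ times (VC dimension $d$) | $d$ |
| Axis-parallel boxes in dimension $r$ | $2r$ |
| Halfspaces in dimension $r$ (VC dimension $r+1$) | $r$ |
| Intersections of $u$ halfspaces in dimension $r\ge2$ | $ur$ |
| Threshold networks of any depth with $u$ first-layer units, $r\ge2$ | $ur$ |

*Table 2: Exact exposure numbers.*

**Theorem 5.** *The values in Table 2 are correct. In particular, the largest exposure number among classes of VC dimension $d$ is $d$.*

*Proof.* The first row is part 2 of Theorem 4. For each other row, with claimed value $k$, we show that $\Pi(N)=O(N^k)$ and $\tau(H)\ge k$.

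Each switch or box face has $O(N)$ distinguishable positions. Halfspaces induce $O(N^r)$ labelings (Cover 1965). An intersection or network is one of at most $2^{2^u}$ Boolean functions of $u$ halfspaces. These facts give the growth bounds.

For the lower bounds, let each switch move within its own interval, and let each box face move along its own coordinate half-axis.

For the last three rows, take $u$ distinct tangent hyperplanes of the paraboloid $x_r=-\sum_{i<r}x_i^2$, with $u=1$ for halfspaces. Consider the region below all of them. Near its point of tangency, each hyperplane lies strictly below the others. Choose $r$ affinely independent points on it there, and draw a short vertical segment through each.

The heights of a hyperplane at its $r$ segments can be prescribed freely. If all segments are short enough, the perturbed hyperplane stays above the segments of the other hyperplanes. The $ur$ segments therefore carry independent thresholds. The later layers of a network can compute the required intersection. ∎

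## Conclusion

When members are a minority, the unavoidable leakage in binary classification is a whole number of records. It is at most the VC dimension however small the target error is, and it can equal the VC dimension.

These results are information-theoretic and worst-case. The hard data set depends on the learner and is selected from a very large domain, and the AVL is not designed to be efficient. We have not treated the balanced case $q=1/2$. Theorem 3 characterizes the exposure number of every class, but we do not know whether it always equals the simpler quantity $\tau(H)$.

## References

- Alon, Bassily and Moran. 2019. Limits of private learning with access to public data. NeurIPS.
- Alon, Livni, Malliaris and Moran (cited as Alon et al.). 2019. Private PAC learning implies finite Littlestone dimension. STOC.
- Angel and Spinka. 2019. Pairwise optimal coupling of multiple random variables. arXiv preprint.
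- Attias, Dziugaite, Haghifam, Livni and Roy. 2024. Information complexity of stochastic convex optimization. ICML.
- Bentley, Gibney, Hoppenworth and Jha. 2020. Quantifying membership inference vulnerability via generalization gap and other model metrics. arXiv:2009.05669.
- Blumer, Ehrenfeucht, Haussler and Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. JACM.
- Boucheron, Lugosi and Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar and Sorrell. 2023. Stability is stable. STOC.
- Bun, Livni and Moran. 2020. An equivalence between private classification and online prediction. FOCS.
- Bun, Nissim, Stemmer and Vadhan. 2015. Differentially private release and learning of threshold functions. FOCS.
- Cai, Gupta, Jiang, Liaw, Mehta, Moran, Velegkas, Wang and Warmuth. 2026. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
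- Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers.
- Dwork, Smith, Steinke, Ullman and Vadhan. 2015. Robust traceability from trace amounts. FOCS.
- Guingona and Hill. 2015. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. Annals of Pure and Applied Logic.
- Hanneke and Shaeiri. 2026. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.
- Hopkins, Impagliazzo and Ye. 2025. Approximate replicability in learning. arXiv:2510.20200.
- Kalavasis, Karbasi, Moran and Velegkas. 2023. Statistical indistinguishability of learning algorithms. ICML.
- Levi and Dagan. 2026. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.
- Liu and Talwar. 2019. Private selection from private candidates. STOC.
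- Livni and Moran. 2020. A limitation of the PAC-Bayes framework. NeurIPS.
- Steinke and Zakynthinou. 2020. Reasoning about generalization via conditional mutual information. COLT.
- Voitovych, Haghifam, Attias, Dziugaite, Livni and Roy. 2025. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.
- Yeom, Giacomelli, Fredrikson and Jha. 2018. Privacy risk in machine learning: Analyzing the connection to overfitting. CSF.

## Appendix A

We prove the two claims used in Lemma 4, in the notation of that proof.

**Claim 1.** *Let $f=p\cdot\mathbf 1_G$, $C=n(1+\ln\Lambda)+1$ and $\Gamma=e^{2C/\rho}$. If $T,T'\sim\mu^n$ share the positions in $B$ and are otherwise independent, then*
$$\mathbb E\int\min\{f(T,M),f(T',M)\}\,d\nu(M)\ge\frac{\rho^2}{4\Gamma}.$$

*Proof.* Unmarked integrals are over $\mu^n\times\nu$. A bar denotes averaging over all records outside $B$. Terms with a zero leading factor or zero numerator are taken to be zero. Note that $\rho\le\int f=\int\bar f\le1$.

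For $i\notin B$ we have $f\le\Lambda\,\mathbb E_ip$. Using $a\ln(b/a)\le b$,
$$\mathbb E_i\Big[f\ln\frac{f}{\mathbb E_if}\Big]\le(\mathbb E_if)\ln\frac{\Lambda\,\mathbb E_ip}{\mathbb E_if}\le(1+\ln\Lambda)\,\mathbb E_ip .$$

Subadditivity of entropy states that a nonnegative function $\phi$ of independent variables satisfies
$$\mathbb E[\phi\ln(\phi/\mathbb E\phi)]\le\sum_i\mathbb E[\phi\ln(\phi/\mathbb E_i\phi)]$$
(Boucheron, Lugosi and Massart 2013, Theorem 4.10). Apply it to $f$ with $M$ and the records in $B$ fixed, and then integrate. This gives $\int f\ln(f/\bar f)\le C-1$.

The negative part of this integrand is at most $\bar f$, so its positive part has integral at most $C$. The region $f>\Gamma\bar f$ therefore carries $f$-mass at most $C/\ln\Gamma=\rho/2$.

Put $f_0=f\cdot\mathbf 1[f\le\Gamma\bar f]$, so that $\int f_0\ge\rho/2$. Since $\bar f$ is the same at $T$ and $T'$,
$$\min\{f(T,M),f(T',M)\}\ge\frac{f_0(T,M)\,f_0(T',M)}{\Gamma\bar f}.$$
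By conditional independence and the Cauchy–Schwarz inequality, the right side integrates to
$$\int\frac{\bar f_0^{\,2}}{\Gamma\bar f}\ \ge\ \frac{\big(\int\bar f_0\big)^2}{\Gamma\int\bar f}\ \ge\ \frac{\rho^2}{4\Gamma}. \qquad ∎$$

The second claim is correlated sampling in the form of Angel and Spinka (2019). Bun et al. (2023) and Kalavasis et al. (2023) use correlated sampling to pass from privacy to replicability.

**Claim 2.** *There is a random map $g_0$ such that $g_0(T)$ has the law of $A(T)$ and, for all $T,T'$ and measurable $O$,*
$$P\big(g_0(T)=g_0(T')\in O\big)\ge\frac12\int_O\min\{p(T,M),p(T',M)\}\,d\nu(M).$$

*Proof.* Take a Poisson process of points $(M,y,t)$ with $y,t>0$ and intensity $d\nu\,dy\,dt$. The region $\mathcal R_T=\{(M,y):0<y<p(T,M)\}$ has measure $1$. Let $g_0(T)$ be the model of the point with smallest $t$ among those with $(M,y)\in\mathcal R_T$. It has density $p(T,\cdot)$.

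The earliest point over $\mathcal R_T\cup\mathcal R_{T'}$ is uniform on that region, which has measure at most $2$. If it lies in $\mathcal R_T\cap\mathcal R_{T'}$ and has $M\in O$, then $g_0(T)=g_0(T')\in O$. The measure of this part of the region is the integral in the claim. ∎
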